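\documentclass[a4paper,12pt,oneside,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\Nodes}{{\mathcal N}}
\renewcommand{\P}{{\mathbb P}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\F}{{\mathcal F}}
\newcommand{\Refs}{\mathrm{Ref}}
\newcommand{\obs}{\mathrm{o}}
\newcommand{\com}{\mathrm{c}}
\newcommand{\kobs}{\kappa_{\mathrm{obs}}}
\newcommand{\kloc}{\kappa_{\mathrm{loc}}}
\newcommand{\kdet}{\kappa_{\mathrm{det}}}

\newtheorem{theo}{Theorem}[section]
\newtheorem{ass}[theo]{Assumption}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{defi}[theo]{Definition}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{rem}[theo]{Remark}

\title{Sharp tails of observer and local tip pool sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In a distributed ledger based on a directed acyclic graph, each new block references up to $k$ of the unreferenced blocks (tips) known to its issuer. For $N$ nodes with Poisson issuance, uniform tip selection and bounded delays, M\"uller, Amigo, Reiffers-Masson and Ruano-Rinc\'on proved exponential tail bounds for the tip pool sizes and asked for large-deviation and extreme-value asymptotics.

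For $N,k\ge2$ and every bounded delay law, we show that a perfect observer counts $x$ or more tips with probability at most $\exp(-(1+\frac{k}{N-1})x\log x+O(x))$. The constant is optimal: if the delay vectors have densities bounded above and below on a cube, the logarithm of the stationary probability is
\[
-\Bigl(1+\frac{k}{N-1}\Bigr)x\log x-2k\,x\log\log x+O(x).
\]
For the same laws we find the leading constant of the local pools, which is strictly smaller when the largest delay exceeds twice the smallest. For a common constant delay and $N>k$, all pools have the constant $1+\frac{k}{N-k}$. In each of these cases we obtain the almost-sure growth rate of the running maximum.
\end{abstract}

\maketitle

\section{Introduction}

A stability theorem says that a queue has a stationary regime. To size a buffer, one also needs to know how rare a large backlog is and how it arises. A drift argument usually answers the first question with an exponential bound, which is the right order for a single server with light-tailed input. It need not be the right order when work is lost only because servers act on outdated information, since such servers collide less often as the backlog grows.

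Ledgers based on a directed acyclic graph (DAG) are queues of this kind. The jobs are the \emph{tips}, that is, the blocks that nobody has referenced yet. A new block adds one job and serves up to $k$ jobs from its issuer's view of the ledger. M\"uller, Amigo, Reiffers-Masson and Ruano-Rinc\'on~\cite{MARR} introduced a continuous-time model in which each of $N$ nodes sees its own blocks at once and all other blocks after a bounded random delay. They proved stability and exponential tail bounds. In their final section they proposed to sharpen these bounds to large-deviation and extreme-value asymptotics.

We find the best leading-order tail bound for the global number of tips that holds under their assumptions, and we construct histories that attain it. For two natural classes of delays we also determine the tails of the local pools. The tails decay like $x^{-\kappa x}$. The constant $\kappa$ does not depend on the issuance rates. It does depend on $N$, on whose view is measured, and on whether blocks can overtake one another.

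\subsection{Informal description}

A burst of $m$ blocks in bounded time has probability roughly $m^{-m}$. One therefore expects $\kappa$ to be the number of blocks that have to be spent per tip. Since a node never references the same block twice, each block can absorb at most $N$ references. Three mechanisms use this capacity.

\textbf{Collisions:} All $N$ nodes reference the same $k$ tips before they hear from one another. This spends $N$ blocks and gains $N-k$ tips.

\textbf{Reordered chains:} One node issues a long chain, each block of which makes only one reference. If the chain arrives out of order, the other $N-1$ nodes take its inner blocks for tips and reference them. Every $k$ chain blocks then support $N-1$ true tips, at a total cost of $N-1+k$ blocks.

\textbf{Partly hidden chains:} One node receives only the odd blocks of a chain and counts them all as tips. It also counts the blocks that $N-2$ other nodes attach to the even blocks. This gives $N+k-2$ local tips for $N+2k-2$ blocks.

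Most of the work lies in proving that no other history is cheaper, however long it lasts and however it mixes bursts with unlucky tip selections.

\subsection{Contributions}

Throughout, $N,k\ge2$, issuance is Poisson with total rate $\lambda$, tips are selected uniformly, and all delays are at most $\Delta$. We call the delays \emph{jittered} if every delay vector has a density bounded above and below on $[\Delta_0,\Delta]^{N-1}$ (Assumption~\ref{ass:jitter}). Independent uniform delays are an example. Set
\begin{equation}\label{eq:kappa}
\begin{gathered}
\kobs:=1+\frac{k}{N-1},\qquad \kdet:=1+\frac{k}{N-k}\quad(N>k),\\
\kloc:=\begin{cases}1+k/(N+k-2)&\text{if }\Delta>2\Delta_0,\\ 1+k/\max\{k,N-1\}&\text{if }\Delta\le2\Delta_0.\end{cases}
\end{gathered}
\end{equation}
\begin{enumerate}
\item For every bounded delay law and at every step, the observer pool has size at least $x$ with probability at most $(C(1+\lambda\Delta)/x)^{\kobs x}$, where $C$ depends only on $N$ and $k$ (Theorem~\ref{theo:universal}).
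\item For jittered delays, the logarithm of the stationary observer tail is $-\kobs x\log x-2kx\log\log x+O(x)$. Hence $\kobs$ cannot be increased for any $N$ and $k$. The local pools have the leading constant $\kloc$ (Theorem~\ref{theo:jitter}).
\item For a common constant delay and $N>k$, the logarithm of the stationary tail of every pool is $-\kdet x\log x+O(x)$ (Theorem~\ref{theo:constant}). Since $\kdet>\kobs$, an arbitrarily small amount of jitter changes the leading constant.
\item In cases (2) and (3), the largest pool size during the first $n$ blocks is almost surely asymptotic to $\log n/(\kappa\log\log n)$, with the corresponding $\kappa$ (Corollary~\ref{cor:max}).
\end{enumerate}

\subsection{Related work}

\textbf{Models with local views.}
The closest work is~\cite{MARR}, from which we take the model, the stability theorem, and the idea of comparing pools through the number of recent blocks. Its Theorem~3.6, based on Hajek's drift theorem~\cite{Hajek}, is the strongest tail estimate for this model that we know of. It bounds the tail by a multiple of $e^{-\eta x}$, and the rate $\eta$ produced by the proof is at most of order $e^{-\lambda\Delta}$ at high load. We know of no earlier lower bound. A discrete-time model with local views and deterministic delays is studied in~\cite{Kumar}.

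\medskip
\textbf{Models without individual issuers.}
Popov~\cite{Popov} predicted that the typical number of tips is proportional to the product of rate and delay. King~\cite{King} and Feng and King~\cite{FengKing} proved fluid limits at high rate. Dey and Gopalan~\cite{DeyGopalan} and Feng, King and Duffy~\cite{FKD} proved recurrence properties and one-endedness. These results concern typical or recurrent behaviour. The models also lack the limit of $N$ references per block, which determines the constants~\eqref{eq:kappa}.

\medskip
\textbf{Methods.}
Summing an exponential Markov bound over the start of the current busy period is standard in queueing theory~\cite{BigQueues}. The scale $\log n/\log\log n$ is familiar from maxima of Poisson variables~\cite{Anderson,Kimber}. What we add is a weight that prices bursts and wasted references together, and a count of references that bounds this weight at every scale.

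\section{Notations and setting}

We recall the model of~\cite{MARR}. Table~\ref{tab:notation} lists the symbols used in several sections.

\begin{table}[ht]
\centering
\begin{tabular}{|l|l|}
\hline
Variable & Description\\ \hline\hline
$N$, $k$ & number of nodes, maximal number of references\\
$\nu:=1+\lambda\Delta$ & load parameter\\
$t_b$, $a_b(j)$ & issuance time of block $b$, its arrival time at node $j$\\
$P_b$, $p_b$ & pool from which block $b$ selects, and its size\\
$X_n^{(i)}$, $X_n^{(\com)}$, $X_n^{(\obs)}$ & local, common and observer pool sizes\\ \hline
$L_b$ & number of blocks issued in $(t_b-\Delta,t_b]$\\
$\Lambda_b:=\nu+L_b$ & recent activity\\
$Y_b:=X_{b-1}^{(\obs)}+\Lambda_b$ & backlog plus recent activity\\
$z_b:=\min\{p_b,\Lambda_b\}$ & pool size, capped by the recent activity\\ \hline
\end{tabular}
\medskip
\caption{Main notation}\label{tab:notation}
\end{table}

\subsection{Peer-to-peer network}

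Let $\Nodes:=\{1,\dots,N\}$. A block $b$ issued at time $t_b$ is \emph{visible} to node $j$ from time $a_b(j):=t_b+\delta_b(j)$ on. The delay to the issuer is zero. The other $N-1$ delays form the \emph{delay vector} of $b$. Given all issuance times and issuers, the delay vectors are independent, and the law of each depends only on its issuer.

\begin{ass}[Bounded delays]\label{ass:bounded}
All delays lie in $[0,\Delta]$, where $0<\Delta<\infty$.
\end{ass}

This assumption is always in force. Sections~\ref{sec:jitter} and~\ref{sec:constant} treat the following special cases.

\begin{ass}[Jittered delays]\label{ass:jitter}
For some $\Delta_0\in[0,\Delta)$, the delay vector of each issuer takes values in $[\Delta_0,\Delta]^{N-1}$ and has a density on this cube that lies between two positive constants.
\end{ass}

\begin{ass}[Constant delay]\label{ass:constant}
Every delay between distinct nodes equals $\Delta$.
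\end{ass}

\subsection{Block issuance}

The nodes issue blocks according to independent Poisson processes with rates $\lambda_i>0$, and $\lambda:=\sum_i\lambda_i$. We number the blocks $1,2,\dots$ in order of issuance. The genesis is block $0$ and is visible to all nodes from time $t_0:=0$ on. We write $\F_n$ for the $\sigma$-field generated by the times, issuers, delays and references of the first $n$ blocks.

\subsection{Tip selection and dynamics}

The \emph{local pool} of a node consists of the blocks visible to it that no block visible to it references. As in~\cite{MARR}, a block can enter the pool before the blocks it references have arrived. The \emph{observer pool} consists of all unreferenced blocks. The \emph{common pool} is the intersection of the local pools, and it is contained in the observer pool. Their sizes just after block $n$ is issued are $X_n^{(i)}$, $X_n^{(\obs)}$ and $X_n^{(\com)}$.

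Let $P_b$ be the pool of the issuer of $b$ just before $b$ is issued, and let $p_b:=|P_b|\ge1$. Block $b$ references a uniformly chosen set $\Refs_b\subset P_b$ of size $r_b:=\min\{k,p_b\}$, whose elements are its \emph{targets}. A \emph{path} is a sequence of blocks each of which references the next. The quantities $L_b,\Lambda_b,Y_b,z_b$ are defined in Table~\ref{tab:notation} for $b\ge1$, and we set $L_0:=0$ and $Y_0:=p_0:=1$.

By \cite[Theorem~3.5]{MARR}, the Markov chain that records all pools and the blocks of the last $\Delta$ time units is aperiodic and positive Harris recurrent. It therefore converges in total variation and satisfies the strong law of large numbers \cite[Theorems~13.3.3 and~17.1.7]{MT}. We write $X_\infty^{(v)}$ for the limit in law of $X_n^{(v)}$. If $X_n^{(\obs)}\le m$ and the next $m$ issuance gaps exceed $\Delta$, then $X_{n+m}^{(\obs)}=1$. Hence
\begin{equation}\label{eq:pi1}
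\pi_1:=\P(X_\infty^{(\obs)}=1)>0.
\end{equation}

\begin{defi}[Stale and clearing blocks]
A block $c\in P_b$ is \emph{stale} if a block earlier than $b$ references it. A reference to a stale block is \emph{wasted}. A block $b\ge1$ is \emph{clearing} if $p_b\le k$, so that it references the whole of $P_b$.
\end{defi}

Parts (iii) and (iv) of the next lemma are variants of \cite[Lemma~2.5]{MARR}.

\begin{lem}[Pathwise estimates]\label{lem:path}
\leavevmode
\begin{enumerate}
\item[(i)] A node references a given block at most once. Any two references to the same block are made less than $\Delta$ apart.
\item[(ii)] If $b$ is clearing and $c<b$ is visible to the issuer of $b$ at time $t_b$, then there is a path from $b$ to $c$.
\item[(iii)] The pool $P_b$ contains at most $kz_b$ stale blocks, and either $Y_b\le4\Lambda_b$ or $p_b\ge Y_b/2$. Consequently $z_bY_b/\Lambda_b\le4p_b$, and $Y_b\le2k\Lambda_b$ if $b$ is clearing.
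\item[(iv)] At most $kY_m$ of the blocks $0,\dots,m$ belong to any pool at any time after block $m$ has been issued.
\end{enumerate}
\end{lem}

\begin{proof}
(i) A reference is visible to its issuer at once and to every node after time $\Delta$.

(ii) A visible block outside $P_b$ is referenced by a later visible block. Starting from $c$ and iterating, we reach $P_b=\Refs_b$.

(iii) A stale block in $P_b$ is referenced by a block that the issuer of $b$ has not seen, and such a block is counted by $L_b$. So there are at most $\min\{p_b,kL_b\}$ stale blocks. Observer tips of age at least $\Delta$ lie in $P_b$, whence $p_b\ge X_{b-1}^{(\obs)}-L_b\ge Y_b-2\Lambda_b$. This gives the alternative, and both consequences hold in each of its two cases.

(iv) This is clear for $m=0$. For $m\ge1$, such a block is an observer tip at step $m$ or a target of one of the blocks counted by $L_m$. Finally, $X_m^{(\obs)}+kL_m\le X_{m-1}^{(\obs)}+1+kL_m\le kY_m$.
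\end{proof}

\section{A tail bound for all bounded delays}\label{sec:universal}

We attach to the last $h$ blocks a weight whose expectation grows at most exponentially in $h$. We then show that every history ending in a large pool has a very large weight. The final index $n$ is fixed, and no constant depends on it.

\subsection{A weight for bursts and wasted references}

For $1\le h\le n$ let
\[
I:=\{n-h+1,\dots,n\},\qquad I^+:=\{1\le m\le n:\ t_m>t_{n-h}-\Delta\}.
\]
Then $|I^+|=h+L_{n-h}$, and $I^+$ contains every block counted by some $L_b$ with $b\in I$. For $b\in I$ and $c\in P_b$ set
\[
A_b:=2k\bigl(\nu+\#\{m\in I^+:|t_m-t_b|<3\Delta\}\bigr),\qquad
f_b(c):=\begin{cases}Y_b/\Lambda_b&\text{if $c$ is stale},\\1&\text{otherwise}.\end{cases}
\]
Note that $A_b\ge2k\Lambda_b$. The weight is
\[
W_h:=\prod_{b\in I}\Bigl(\frac{A_b}{\nu}\prod_{c\in\Refs_b}f_b(c)\Bigr).
\]
The later sections need to multiply it by a second factor.

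\begin{defi}[Admissible factors]
Let $\Gamma\ge1$. A random variable
\[
W_h'=D\prod_{b\in I}\prod_{c\in\Refs_b}g_b(c)
\]
is \emph{$\Gamma$-admissible} if the following two conditions hold.
\begin{itemize}
\item The variable $D\ge0$ is determined by the times, issuers and delays, and its conditional expectation given the times and issuers is at most $\Gamma^h$.
\item Each $g_b:P_b\to[1,\infty)$ is determined by the times, issuers and delays together with the references of the blocks before $b$, and $\sum_{c\in P_b}f_b(c)g_b(c)\le\Gamma p_b$.
\end{itemize}
\end{defi}

By Lemma~\ref{lem:path}(iii), $W_h'=1$ is $(1+4k)$-admissible.

We call $[j\Delta,(j+1)\Delta)$ the $j$th \emph{cell}. Let $\rho_b$ be the rank of $b$ among the blocks issued in its cell, so that $\rho_b\le L_b$. Let $B_j$ be the number of blocks of $I^+$ in the cells $j-3,\dots,j+3$. If $b$ is the $l$th block of $I$ in cell $j$, then
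\[
\frac{A_b}{\nu+\rho_b}\le2k\,\frac{\nu+B_j}{\nu+l}\le\frac{2kB_j}{l}.
\]
Since $B^l/l!\le e^B$ and $\sum_jB_j\le7|I^+|$, we obtain
\begin{equation}\label{eq:smooth}
\prod_{b\in I}\frac{A_b}{\Lambda_b}\le\prod_{b\in I}\frac{A_b}{\nu+\rho_b}\le(2k)^he^{7|I^+|}.
\end{equation}

\begin{lem}[Expectation of the weight]\label{lem:mean}
There is $C_0=C_0(k,\Gamma)\ge1$ such that, for every $\Gamma$-admissible $W_h'$ and every $K>0$,
\[
\E[W_hW_h';\,L_{n-h}\le K]\le C_0^{\,h+K}.
\]
\end{lem}

\begin{proof}
By Maclaurin's inequality \cite[Theorem~52]{HLP}, the expected product of $r$ numbers sampled without replacement from a finite list of positive numbers is at most the $r$th power of the mean of the list. Condition on all times, issuers and delays, and integrate out $\Refs_n,\Refs_{n-1},\dots$ in turn. The factors $f_bg_b$ contribute at most $\Gamma^{kh}$. Integrating out the delays, $D$ contributes at most $\Gamma^h$. The remaining factors depend only on the times.

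By \eqref{eq:smooth} it now suffices to prove $\E\prod_{b\in I}(\nu+\rho_b)\le(2\nu)^h$. The cell counts are independent copies of a Poisson variable $M$ with mean $\lambda\Delta$. Hence $(\rho_b)$ is a Markov chain with $\rho_1=1$. It moves from $l$ to $l+1$ with probability
\[
\frac{\P(M\ge l+1)}{\P(M\ge l)}\le\frac{\lambda\Delta}{l+1},
\]
and to $1$ otherwise. Thus $\E[\rho_{b+1}\mid\rho_1,\dots,\rho_b]\le\nu$, and the claim follows.
\end{proof}

\subsection{Excursions above a level}

Let $K:=\alpha\nu$, where $\alpha\ge4k$ will be chosen in Proposition~\ref{prop:transfer}. Fix $v\in\Nodes\cup\{\obs\}$ and an integer $x>kK$, and work on the event $\{X_n^{(v)}=x\}$. Blocks later than $n$ are ignored.

Let $S$ be the pool of $v$ at step $n$, and let $J$ be the set of blocks not visible to $v$ at time $t_n$. For the observer, $J=\emptyset$. For $y\ge\nu$ put $\bar y:=\max\{y,K\}$ and
\[
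\sigma(y):=\max\{m\le n:Y_m\le\bar y\},\qquad E_y:=\{\sigma(y)+1,\dots,n\},\qquad T_y:=E_y\setminus S.
\]
Thus $E_y$ is the final excursion of $Y$ above $\bar y$, and $E_y$ and $T_y$ shrink as $y$ grows. Lemma~\ref{lem:path}(iv) gives the following fact, which we use repeatedly:
\begin{equation}\label{eq:old}
\text{at most $k\bar y$ blocks outside $E_y$ lie in } S\cup\bigcup_{b\in E_y}P_b .
\end{equation}
In pathwise statements we always take $h:=|E_K|$, so that $I=E_K$. Then $L_{n-h}\le K$, and $h\ge1$ because $x>kK$.

Let $d_c\le N$ be the number of references to $c$. Set $\omega(c):=\frac12$ if $d_c=1$ and $c\notin S\cup J$, and $\omega(c):=1$ otherwise. For a set $B$ of blocks write $\omega(B):=\sum_{c\in B}\omega(c)$. Since $N\ge2$,
\begin{equation}\label{eq:capacity}
d_c\le N\omega(c)\qquad\text{and}\qquad d_c-1\le(N-1)\omega(c).
\end{equation}

\begin{lem}[Weight of an excursion]\label{lem:layers}
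On $\{X_n^{(v)}=x\}$,
\[
\log W_h\ge\Bigl(\frac h2-2kK\Bigr)\log\alpha+\int_K^x\bigl(x+\omega(T_y)\bigr)\frac{dy}{y}-2kx.
\]
\end{lem}

\begin{proof}
Let $Q_1(y)$ be the number of $b\in I$ with $A_b>y$. Let $Q_2(y)$ be the number of wasted references made by blocks $b\in I$ with $\Lambda_b\le y<Y_b$. Then
\[
\log W_h=\int_\nu^\infty\bigl(Q_1(y)+Q_2(y)\bigr)\frac{dy}{y}.
\]
We claim that for all $y\ge\nu$,
\begin{equation}\label{eq:layer}
Q_1(y)+Q_2(y)\ge x+\omega(T_y)-2k\bar y.
\end{equation}
For $y\le K$ we have $x+\omega(T_y)\ge h/2$, so the lemma follows by integrating \eqref{eq:layer} over $[\nu,K]$ and $[K,x]$.

Call $b\in E_y$ \emph{quiet} if $A_b\le y$. A quiet block has $2k\Lambda_b\le y<Y_b$. By Lemma~\ref{lem:path}(iii) it is not clearing, so it makes $k\ge2$ references.

Let $c$ be a target of a quiet block $b'$. Every $b\in E_y$ that references $c$ has $|t_b-t_{b'}|<\Delta$, and therefore $\Lambda_b\le A_{b'}\le y<Y_b$. So all but at most one of the references from $E_y$ to $c$ are counted by $Q_2(y)$. If there are two or more, at least half of them are counted. Let $U$ be the set of targets of quiet blocks that receive exactly one reference from $E_y$. The quiet blocks make at most $2Q_2(y)+|U|$ references, so their number is at most $Q_2(y)+|U|/2$. Hence
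\[
Q_1(y)+Q_2(y)\ge|E_y|-|U|/2.
\]

By \eqref{eq:old}, $|U\setminus E_y|\le k\bar y$. Every reference to a block of $S\cup J$ is made after time $t_n-\Delta$. If a quiet block $b$ is issued after that time, then $L_n\le A_b\le y$. Thus $|U\cap(S\cup J)|\le ky$. All other blocks of $U$ lie in $E_y$ and have $\omega=\frac12$. Consequently
\[
|E_y|-|U|/2\ge\omega(E_y)-k\bar y=|S\cap E_y|+\omega(T_y)-k\bar y,
\]
and \eqref{eq:old} gives \eqref{eq:layer}.
\end{proof}

\begin{prop}[From counting to probability]\label{prop:transfer}
For every $\Gamma\ge1$ there are $\alpha\ge4k$ and $C<\infty$, depending only on $k$ and $\Gamma$, with the following property. Let $x>kK$ and $\Phi\in\mathbb R$, and let $W_1',\dots,W_n'$ be $\Gamma$-admissible. If
\begin{equation}\label{eq:criterion}
\log W_h'+\int_K^x\bigl(x+\omega(T_y)\bigr)\frac{dy}{y}\ge\Phi-\Gamma h,\qquad h=|E_K|,
\end{equation}
holds on an event $\mathcal A\subset\{X_n^{(v)}=x\}$, then $\P(\mathcal A)\le e^{-\Phi+Cx}$.
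\end{prop}

\begin{proof}
Markov's inequality and Lemmas~\ref{lem:mean} and~\ref{lem:layers} give, for each fixed $h$,
\[
\P(\mathcal A,\ |E_K|=h)\le C_0^{\,h+K}\,\alpha^{2kK-h/2}\,e^{2kx+\Gamma h-\Phi}.
\]
Choose $\alpha$ with $\sqrt\alpha\ge2C_0e^\Gamma$, sum over $h\ge1$, and use $K\le x$.
\end{proof}

\subsection{The observer pool}

Let $v=\obs$. Call $c\in T_y$ \emph{perfect} if $r_c=1$ and $d_c=N$, and \emph{imperfect} otherwise. A perfect block is clearing. In all counts of references below, $O(y)$ denotes a quantity bounded by $C(N,k)\,y$.

\begin{lem}[Balance of references]\label{lem:balance}
For $y\ge K$, let $\iota_y$ be the number of imperfect blocks in $T_y$. Then
\[
kx+\iota_y/2\le(N-1)\,\omega(T_y)+O(y).
\]
\end{lem}

\begin{proof}
By Lemma~\ref{lem:path}(ii), $S$ contains at most one clearing block per issuer. So the blocks of $E_y$ make at least $k(x-ky-N)+\sum_{c\in T_y}r_c$ references. None of these goes to $S$, and by \eqref{eq:old} at most $Nky$ go outside $E_y$. Therefore
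\[
kx\le\sum_{c\in T_y}(d_c-r_c)+O(y).
\]
A perfect block contributes $N-1=(N-1)\omega(c)$. An imperfect block contributes at most $N-2$ if $\omega(c)=1$, and at most $0$ if $\omega(c)=\frac12$. In both cases this is at most $(N-1)\omega(c)-\frac12$.
\end{proof}

\begin{theo}[Universal tail bound]\label{theo:universal}
Let $N,k\ge2$. There is $C=C(N,k)$ such that, under Assumption~\ref{ass:bounded}, for all $n\le\infty$ and all integers $x\ge1$,
\[
\P(X_n^{(\obs)}\ge x)\le\Bigl(\frac{C(1+\lambda\Delta)}{x}\Bigr)^{\kobs x}.
\]
\end{theo}

\begin{proof}
Lemma~\ref{lem:balance} gives $x+\omega(T_y)\ge\kobs x-O(y)$. So \eqref{eq:criterion} holds with $W_h'=1$ and $\Phi=\kobs x\log(x/K)-O(x)$. Hence $\P(X_n^{(\obs)}=x)\le(C'\nu/x)^{\kobs x}$ for $x>kK$, with some $C'=C'(N,k)\ge k\alpha$. For $x\ge2C'\nu$, summing a geometric series proves the claim with $C=2C'$. For smaller $x$ it is trivial. The case $n=\infty$ follows by taking the limit.
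\end{proof}

\section{Sharp tails under jittered delays}\label{sec:jitter}

In this section Assumption~\ref{ass:jitter} holds. From now on, constants may depend on all parameters of the model, but not on $n$ or $x$, and $x$ is large.

\subsection{The second-order term for the observer}

By Lemma~\ref{lem:balance}, a nearly optimal history consists almost entirely of tips and perfect blocks. We show that such a history pays two further costs: its targets are hard to select, and its blocks must arrive in long increasing runs.

\begin{prop}\label{prop:second}
Uniformly in $n$,
\[
\log\P(X_n^{(\obs)}\ge x)\le-\kobs x\log x-2kx\log\log x+O(x).
\]
\end{prop}

\begin{proof}
It suffices to bound $\P(X_n^{(\obs)}=x)$ and sum. We use Proposition~\ref{prop:transfer} with $\Gamma=5+4k$. Write $E:=E_{\sqrt x}$ and $T:=T_{\sqrt x}$, and define the \emph{defect}
\[
\eta:=\Bigl\lceil\max\Bigl\{\sqrt x,\ \omega(T)-\frac{kx}{N-1}\Bigr\}\Bigr\rceil .
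\]
For $K\le y\le\sqrt x$, Lemma~\ref{lem:balance} gives $\omega(T_y)\ge\omega(T)\ge kx/(N-1)+\eta-O(\sqrt x)$. Using the same lemma for $y>\sqrt x$, we get
\begin{equation}\label{eq:defect}
\int_K^x\bigl(x+\omega(T_y)\bigr)\frac{dy}{y}\ge\kobs x\log x+\frac\eta3\log x-O(x).
\end{equation}
With $W_h'=1$, this settles the event $\{\eta>x/\sqrt{\log x}\}$.

Now fix a value $\eta\le x/\sqrt{\log x}$ and work on the event that the defect equals $\eta$. Then $|E|\le x+2\omega(T)\le Cx$. By Lemma~\ref{lem:balance}, $T$ contains at most $C\eta$ imperfect blocks and at least $kx/(N-1)-C\eta$ perfect ones. We will use the bound $\eta\log(x/\eta)\le x$ without comment.

\smallskip\noindent\emph{Step 1: each pool contains few clearing blocks.}
Let $b\in E$ have issuer $j$, and let $c<c'$ be clearing blocks in $P_b\cap E$ with a common issuer. By Lemma~\ref{lem:path}(ii) there is a path from $c'$ to $c$. At time $t_b$, node $j$ sees $c'$ but does not see the block on this path that references $c$. So the path contains a block $u$, with $c<u<c'$, that is invisible to $j$ although a block referencing it is visible. Node $j$ never references $u$, and hence $u$ is an imperfect block of $T$.

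Apply this to consecutive pairs for each issuer and use \eqref{eq:old}. It follows that every $P_b$ with $b\in E$ contains at most $q:=C_1\eta$ clearing blocks, for a suitable constant $C_1$.

\smallskip\noindent\emph{Step 2: the cost of selection.}
Set $g_b(c):=\max\{1,z_b/q\}$ if $c$ is clearing and $P_b$ contains at most $q$ clearing blocks. Set $g_b(c):=1$ otherwise. On every history, Lemma~\ref{lem:path}(iii) gives
\[
\sum_{c\in P_b}f_b(c)g_b(c)\le(1+4k)p_b+z_bY_b/\Lambda_b\le\Gamma p_b.
\]

Let $S'$ be the set of blocks in $S\cap E$ that have $k$ targets, each of which is perfect and is not the last clearing block of its issuer. There are $O(\eta)$ excluded targets, and each receives at most $N$ references. So $|S'|\ge x-O(\eta)$.

Let $\tau$ be the issuance time of the last clearing block. A block of $S'$ is unreferenced, so by Lemma~\ref{lem:path}(ii) it is issued after $\tau-\Delta$. By the same lemma its targets have been referenced by time $\tau$, so it is issued before $\tau+\Delta$. Sorting $S'$ by issuer and cell thus gives at most $3N$ groups.

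The $l$th block $b$ of a group has $L_b\ge l$. It also has $p_b\ge l$, because $P_b$ contains the $l-1$ earlier members of the group as well as the targets of $b$. So $z_b\ge l$. For any $R$ nonnegative integers $l_1,\dots,l_R$ with sum $M$, the multinomial theorem gives
\begin{equation}\label{eq:multinomial}
l_1!\cdots l_R!\ge M!/R^M.
\end{equation}
Therefore
\begin{equation}\label{eq:selection}
\sum_{b\in I}\sum_{c\in\Refs_b}\log g_b(c)\ge k\log\frac{|S'|!}{(3Nq)^{|S'|}}\ge kx\log\frac x\eta-O(x).
\end{equation}

\smallskip\noindent\emph{Step 3: the cost of the arrival order.}
If $c$ is perfect and $u$ references $c$, then $a_c(j)\le a_u(j)$ for every node $j$. Otherwise $c$ would never enter the pool of $j$, contradicting $d_c=N$.

List the perfect blocks of each issuer in order. Cut a list between consecutive entries $c<c'$ if they lie in different cells, or if some imperfect block of $T$ has its index between them. Call the resulting pieces \emph{runs}. Consecutive entries of a run are joined by a path, and this path consists of perfect blocks. Hence the arrival times at each node are nondecreasing along each run.

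Every perfect block $c$ has $2k\Lambda_c\ge Y_c>\sqrt x$. The blocks counted by $L_c$ lie in the cell of $c$ or the preceding one. They belong to $E$ or to the at most $\sqrt x$ blocks counted by $L_{\sigma(\sqrt x)}$. So only $O(\sqrt x)$ cells contain perfect blocks, and there are $O(\eta)$ runs.

Thus, for a suitable $C$, the following event $\mathcal O$ occurs. Among the last $Cx$ blocks up to $n$ there is a set of $M\ge kx/(N-1)-C\eta$ blocks whose lists by issuer can be cut into at most $C\eta$ pieces, such that each piece lies in one cell and has nondecreasing arrival times at every node. This event does not involve the references.

Condition on the times and issuers. There are at most $4^{Cx}$ choices for the set and the cuts. The arrival times of a piece of length $l$ lie in a fixed interval of length $2\Delta$. Since the densities are bounded, they are ordered at all $N-1$ receivers with probability at most $C_2^{\,l}/(l!)^{N-1}$. By independence and \eqref{eq:multinomial}, the conditional probability of $\mathcal O$ is at most
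\[
4^{Cx}\max_M C_2^{M}\Bigl(\frac{(C\eta)^M}{M!}\Bigr)^{N-1}\le\exp\Bigl(-kx\log\frac x\eta+C_3x\Bigr)=:\varepsilon ,
\]
where the maximum is over $kx/(N-1)-C\eta\le M\le Cx$.

\smallskip\noindent\emph{Step 4: conclusion.}
Take $D:=\mathbf 1_{\mathcal O}/\varepsilon$ and the functions $g_b$ from Step~2. By \eqref{eq:defect}, \eqref{eq:selection} and Proposition~\ref{prop:transfer}, the event that $X_n^{(\obs)}=x$ with defect $\eta$ has probability at most
\[
\exp\Bigl(-\kobs x\log x-\frac\eta3\log x-2kx\log\frac x\eta+O(x)\Bigr).
\]
Write $\eta=sx/\log x$. The two middle terms add up to $-2kx\log\log x-x(s/3-2k\log s)$, and $s/3-2k\log s$ is bounded below on $(0,\infty)$. Summing over the at most $x$ values of $\eta$ completes the proof.
\end{proof}

\subsection{The local pools}

A local pool can contain many clearing blocks. We show that nearly all of them need either an invisible block or an unusually short delay of their own.

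\begin{prop}\label{prop:local}
For every $i\in\Nodes$, uniformly in $n$,
\[
\log\P(X_n^{(i)}\ge x)\le-\kloc x\log x+O(x).
\]
\end{prop}

\begin{proof}
Let $v=i$ and $\theta:=(k-1)/(N+k-2)<1$. Let $\delta_b^*$ be the smallest entry of the delay vector of $b$, and let $F(y):=\#\{b\in I:\delta_b^*<\Delta/y\}$. Since the densities are bounded, $W_h':=\prod_{b\in I}(\Delta/\delta_b^*)^\theta$ is $\Gamma$-admissible for some $\Gamma$. Moreover $\log W_h'=\theta\int_1^\infty F(y)\,dy/y$. By Proposition~\ref{prop:transfer} it is enough to show that, on $\{X_n^{(i)}=x\}$ and for $y\ge K$,
\begin{equation}\label{eq:localgoal}
\omega(T_y)+\theta F(y)\ge(\kloc-1)x-O(y).
\end{equation}

Put $J_y:=J\cap E_y\subset T_y$, and let $s$ be the number of clearing blocks in $S\cap E_y$. We first prove
\begin{equation}\label{eq:hidden}
s\le|J_y|+F(y)+N(y+2).
\end{equation}
Let $b_1<\dots<b_m$ be those of these blocks that are issued by a given node $j$. For $l<m$, Lemma~\ref{lem:path}(ii) provides a block $c_l\in(b_l,b_{l+1}]$ that references $b_l$. As $b_l\in S$, we have $c_l\in J_y$. In particular, all $b_l$ with $l\ge2$ are issued after $t_n-\Delta$. So at most $y+1$ values of $l$ satisfy $t_{b_{l+1}}-t_{b_l}\ge\Delta/y$. For any other $l$ with $\delta_{b_l}^*\ge\Delta/y$, only node $j$ has seen $b_l$ by time $t_{b_{l+1}}$, so $c_l$ is issued by $j$. The $c_l$ are distinct, and summing over $j$ gives \eqref{eq:hidden}.

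The blocks of $S\cap E_y$ make at least $kx-(k-1)s-O(y)$ references. No block visible to $i$ references $S$. So, by \eqref{eq:old}, all but $O(y)$ of the references from $E_y\setminus J$ go to $T_y$.

\smallskip\noindent\emph{Case $\Delta>2\Delta_0$.}
Node $i$ has not referenced any block of $J_y$, so $T_y$ receives at most $N\omega(T_y)-|J_y|$ references. With \eqref{eq:hidden} this gives
\[
kx\le N\omega(T_y)+(k-2)|J_y|+(k-1)F(y)+O(y).
\]
Since $|J_y|\le\omega(T_y)$, we obtain \eqref{eq:localgoal}.

\smallskip\noindent\emph{Case $\Delta\le2\Delta_0$.}
Here $F(y)=0$. Suppose that $b$ references $c\in J_y$ and that the two blocks have different issuers. The issuer of $b$ is not $i$, so $a_b(i)\ge t_c+2\Delta_0\ge a_c(i)>t_n$. Thus each block of $J_y$ receives at most one reference from blocks visible to $i$. We count the references from all of $E_y\setminus J$, noting that each block of $T_y\setminus J$ makes at least one:
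\[
kx-(k-1)s\le|J_y|+\sum_{c\in T_y\setminus J}(d_c-1)+O(y).
\]
By \eqref{eq:hidden} and \eqref{eq:capacity}, $kx\le k|J_y|+(N-1)\omega(T_y\setminus J)+O(y)$. This implies \eqref{eq:localgoal}.
\end{proof}

\subsection{Matching constructions}\label{sec:constructions}

\begin{defi}[Cost of a large pool]
For $v\in\Nodes\cup\{\obs,\com\}$, the pool $v$ \emph{can be filled at cost} $\Psi(x)$ if, for every large $x$, there is an integer $m(x)=O(x)$ such that for all $n$,
\[
\P\bigl(X_{n+m(x)}^{(v)}\ge x\bigm|\F_n\bigr)\ge e^{-\Psi(x)}\qquad\text{on }\{X_n^{(\obs)}=1\}.
\]
\end{defi}

Letting $n\to\infty$, we then have
\begin{equation}\label{eq:fill}
\P(X_\infty^{(v)}\ge x)\ge\pi_1e^{-\Psi(x)}.
\end{equation}
A construction for the common pool serves for all pools.

Each construction begins with a silence of length $\Delta$. After it, all nodes see every block and share a single tip, and we reset the clock to $0$. We then prescribe the issuance times, the delays and the references, in this order. Two elementary estimates are used.
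\begin{itemize}
\item[(T)] Prescribe that $w_1,w_2,\dots$ blocks are issued by given nodes in given intervals of lengths $\ell_1,\ell_2,\dots$, disjoint for each node, and that no other block is issued up to the final time $\tau$. This has probability at least $e^{-\lambda\tau}\prod_l(\ell_l\min_i\lambda_i/w_l)^{w_l}$.
\item[(S)] Suppose that $kw$ given blocks stay in the pool of a node until it references them, and that this pool never exceeds size $z$. The next $w$ blocks of the node reference exactly these blocks with probability at least $(kw)!/z^{kw}$.
\end{itemize}
The first follows from the Poisson formula, and the second from drawing the references one at a time.

\begin{prop}[Reordered chains]\label{prop:chain}
The common pool can be filled at cost $\kobs x\log x+2kx\log\log x+O(x)$.
\end{prop}

\begin{proof}
Let $\varepsilon:=(\Delta-\Delta_0)/2$ and
\[
r:=\lceil\log x\rceil,\qquad w:=\Bigl\lceil\frac{x+k}{(N-1)(r-1)}\Bigr\rceil,\qquad M:=rkw=\frac{kx}{N-1}+O\Bigl(\frac{x}{\log x}\Bigr).
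\]
Node $1$ issues $M$ blocks in $(0,\varepsilon]$. No other node has issued a block, so these form a chain. For $1\le l\le r$, let \emph{class} $l$ consist of the $kw$ chain blocks whose position is congruent to $l$ modulo $r$.

Divide $(\Delta-\varepsilon,\Delta]$ into $2r$ equal slots. We require class $l$ to arrive at every node $j\ne1$ during slot $2l-1$. The delays needed for this lie in $[\Delta_0,\Delta]$. For each $l<r$, every node $j\ne1$ issues $w$ blocks during slot $2l$. We require the delays of these blocks to exceed $\varepsilon$, so that they reach the other nodes after time $\Delta$.

For $l<r$, the chain blocks that reference class $l$ belong to class $l+1$. So all of class $l$ is in the pool of each $j\ne1$ at the start of slot $2l$. We require the $w$ blocks of $j$ in this slot to reference exactly class $l$. The nodes $j\ne1$ thus issue $(N-1)(r-1)w\ge x+k$ blocks, none of which is referenced. By time $2\Delta$ all of them lie in the common pool. A last block, issued in $(2\Delta,3\Delta]$, removes at most $k$ of them.

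The total number of blocks is $m(x)=\kobs x+O(x/\log x)$. Let $\gamma>0$ denote a small constant. By (T), the issuance times have probability at least $(\gamma/x)^{m(x)}$. Given the times, the delays have probability at least $\gamma^{x}r^{-(N-1)M}$. Every pool has size $O(x)$, so by (S) the references have probability at least $(\gamma/r)^{k(N-1)(r-1)w}$. The logarithm of the first bound is $-\kobs x\log x+O(x)$. The logarithm of each of the other two is $-kx\log\log x+O(x)$.
\end{proof}

\begin{prop}[Partly hidden chains]\label{prop:hiddenchain}
Every local pool can be filled at cost $2x\log x+O(x)$. If $\Delta>2\Delta_0$, it can be filled at cost $\kloc x\log x+O(x)$.
\end{prop}

\begin{proof}
By relabelling, we may consider the pool of node $2$. Suppose first that $\Delta>2\Delta_0$, and choose $\varepsilon>0$ with $2\Delta_0+6\varepsilon<\Delta$. Call a delay \emph{short} if it is at most $\Delta_0+\varepsilon$ and \emph{long} if it is at least $\Delta-\varepsilon$. The construction ends by time $2\Delta_0+5\varepsilon$, so nothing sent with a long delay arrives during it. Let $w:=\lceil x/(N+k-2)\rceil$.

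Node $1$ issues a chain of $2kw$ blocks in $(0,\varepsilon]$. The odd blocks have a short delay to node $2$ and long delays to the nodes $j\ge3$. For the even blocks it is the other way round. In $(\Delta_0+2\varepsilon,\Delta_0+3\varepsilon]$, each node $j\ge3$ issues $w$ blocks that together reference the $kw$ even blocks. These have a short delay to node $2$ and long delays to all other nodes. Finally, node $1$ issues one block with long delays in $(2\Delta_0+4\varepsilon,2\Delta_0+5\varepsilon]$.

At that moment the pool of node $2$ contains the $kw$ odd blocks and the $(N-2)w$ blocks of the nodes $j\ge3$. Its size is therefore at least $x$. We have used $(N+2k-2)w+1=\kloc x+O(1)$ blocks. By (T) the times cost $\kloc x\log x+O(x)$. The delays cost $O(x)$, and by (S) so do the references.

For the first claim, choose $\varepsilon>0$ with $\Delta_0+4\varepsilon<\Delta$. Node $1$ issues a chain of $2x$ blocks with the same pattern of delays, and then one block with long delays in $(\Delta_0+2\varepsilon,\Delta_0+3\varepsilon]$. The $x$ odd blocks are then in the pool of node $2$, and the cost is $2x\log x+O(x)$.
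\end{proof}

\begin{theo}[Tails under jittered delays]\label{theo:jitter}
Let $N,k\ge2$ and let Assumption~\ref{ass:jitter} hold. As $x\to\infty$, for $v\in\{\obs,\com\}$,
\[
\log\P(X_\infty^{(v)}\ge x)=-\kobs x\log x-2kx\log\log x+O(x).
\]
For every $i\in\Nodes$,
\[
\log\P(X_\infty^{(i)}\ge x)=-\kloc x\log x+O(x\log\log x).
\]
The last error term is $O(x)$ if $\Delta>2\Delta_0$ or $k\ge N-1$.
\end{theo}

\begin{proof}
The upper bounds follow from Propositions~\ref{prop:second} and~\ref{prop:local} and from $X_n^{(\com)}\le X_n^{(\obs)}$. For the lower bounds we use \eqref{eq:pi1} and \eqref{eq:fill}. Proposition~\ref{prop:chain} covers $v\in\{\obs,\com\}$. Proposition~\ref{prop:hiddenchain} covers the local pools if $\Delta>2\Delta_0$. It also covers them if $\Delta\le2\Delta_0$ and $k\ge N-1$, since then $\kloc=2$. In the remaining case $\kloc=\kobs$, and Proposition~\ref{prop:chain} applies.
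\end{proof}

\section{Sharp tails under a constant delay}\label{sec:constant}

In this section Assumption~\ref{ass:constant} holds. Delivery is then \emph{causal}: whoever sees a block $b$ also sees every block that the issuer of $b$ had seen at time $t_b$. As a result, a pool contains only a few blocks that were themselves issued from small pools.

\begin{lem}\label{lem:causal}
For every $p\ge1$, a local or observer pool contains at most $2Np$ blocks $c$ with $p_c\le p$.
\end{lem}

\begin{proof}
Let $c$ be the $l$th block in the pool with a given issuer. The $l-1$ earlier ones lie in $P_c$, because a reference to one of them that was known to the issuer at time $t_c$ would be known to the owner of the pool. They are not referenced by $c$, so $p_c\ge l$. Counting the genesis, we get at most $Np+1$ blocks.
\end{proof}

\begin{prop}\label{prop:constupper}
If $N>k$, then for every $v\in\Nodes\cup\{\obs\}$, uniformly in $n$,
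\[
\log\P(X_n^{(v)}\ge x)\le-\kdet x\log x+O(x).
\]
\end{prop}

\begin{proof}
Let $\theta:=1-1/N$, $D:=1$ and $g_b(c):=\max\{1,z_b/p_c\}^\theta$. The constants in the next three steps do not depend on $\alpha$.

\smallskip\noindent\emph{Step 1: admissibility.}
By Lemma~\ref{lem:causal}, the $l$th smallest value of $p_c$ in $P_b$ is at least $l/(2N)$. So, for $z\ge1$ and any $B\subset P_b$ with $|B|\le kz$,
\[
\sum_{c\in B}\max\{1,z/p_c\}^\theta\le kz+\sum_{l\le kz}(2Nz/l)^\theta\le Cz.
\]
Apply this to the non-stale blocks with $z=p_b$ and to the stale blocks with $z=z_b$. By Lemma~\ref{lem:path}(iii),
\[
\sum_{c\in P_b}f_b(c)g_b(c)\le Cp_b+Cz_bY_b/\Lambda_b\le5Cp_b.
\]

\smallskip\noindent\emph{Step 2: counting at one level.}
Work on $\{X_n^{(v)}=x\}$ and fix $y\ge K$. Call a block $c$ \emph{low} if $p_c\le y/4$. Let $H$ be the set of blocks of $E_y$ that are visible to $v$ and not low. Each of them makes $k$ references, since $y/4\ge k$. By Lemma~\ref{lem:causal} and \eqref{eq:old}, $|H\cap S|\ge x-O(y)$.

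Let $R(y)$ be the number of references from $H$ to low blocks of $T_y$. Every target of $H$ is visible to $v$ and lies outside $S$. Therefore
\[
kx+k|H\cap T_y|\le N\omega(H\cap T_y)+R(y)+O(y).
\]
Also $R(y)\le N\omega(T_y\setminus H)$, so that $R(y)\le\omega(T_y\setminus H)+\theta R(y)$. Since $\omega\le1$ and $N-k\ge1$, we conclude that
\begin{equation}\label{eq:constlevel}
kx\le(N-k)\bigl(\omega(T_y)+\theta R(y)\bigr)+O(y).
\end{equation}

\smallskip\noindent\emph{Step 3: integration over the levels.}
We show that
\begin{equation}\label{eq:constint}
\theta\int_K^xR(y)\frac{dy}{y}\le\log W_h'+C(h+K).
\end{equation}
Suppose that a reference from $b$ to $c$ is counted by $R(y)$. Then $b,c\in I$ and $4p_c\le y<\min\{4p_b,Y_c\}$. Lemma~\ref{lem:path}(iii) forces $Y_c\le4\Lambda_c$. So this reference contributes at most $\log_+(\min\{p_b,\Lambda_c\}/p_c)$ to the integral, where $\log_+:=\max\{\log,0\}$.

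Call $c$ \emph{long-lived} if it is not referenced before time $t_c+\Delta$. If $c$ is not long-lived, then $t_b<t_c+2\Delta$, and so $\Lambda_c\le A_b$. The contribution is then at most $\log_+(z_b/p_c)+\log(A_b/\Lambda_b)$. Summed over all references, the first terms give at most $\theta^{-1}\log W_h'$. By \eqref{eq:smooth}, the second terms give at most $C(h+K)$.

Now let $c$ be the $l$th long-lived block of $I$ with a given issuer in cell $j$. The $l-1$ earlier ones lie in $P_c\setminus\Refs_c$, so $p_c\ge l$. Moreover $\Lambda_c\le2\nu B_j$ and $l\le B_j$. As in the derivation of \eqref{eq:smooth},
\[
\sum_{c\in I\text{ long-lived}}\log_+\frac{\Lambda_c}{p_c}\le h\log(2\nu)+N\sum_jB_j\le C(h+K).
\]
Each block receives at most $N$ references, so \eqref{eq:constint} follows.

\smallskip
By \eqref{eq:constlevel} and \eqref{eq:constint}, condition \eqref{eq:criterion} holds with $\Phi=\kdet x\log(x/K)-O(x)$ and a constant $\Gamma$ that does not depend on $\alpha$. Proposition~\ref{prop:transfer} and summation over $x$ finish the proof.
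\end{proof}

\begin{prop}[Repeated collisions]\label{prop:collisions}
If $N>k$, the common pool can be filled at cost $\kdet x\log x+O(x)$.
\end{prop}

\begin{proof}
We use the conventions of Section~\ref{sec:constructions}. A \emph{round} consists of an issuance period of length $\Delta/2$ followed by a silence of length $\Delta$. Nothing arrives from other nodes during the issuance period, and all pools agree at the end of the round.

In the first round each node issues one block, which gives $N$ tips. Suppose that a later round starts with $z$ tips, where $N\le z<x+k$. Set
\[
w:=\min\bigl\{\lfloor z/k\rfloor,\ \lceil(x+k-z)/(N-k)\rceil\bigr\}\ge1.
\]
Fix $kw$ of the tips, and let every node issue $w$ blocks that reference exactly these. The round ends with $z+(N-k)w$ tips. Once there are at least $x+k$ tips, one last block is issued.

The number of tips grows by a factor of at least $1+1/(2k)$ in every round except possibly the last. So there are $O(\log x)$ rounds, and the values of $z$ add up to $O(x)$. The number of blocks is $Nx/(N-k)+O(1)$, so by (T) the times cost at most $\kdet x\log x+O(x)$. By (S), the references of one node in one round have probability at least $(kw)!/z^{kw}\ge e^{-z}$. Their total cost is therefore $O(x)$.
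\end{proof}

\begin{theo}[Tails under a constant delay]\label{theo:constant}
Let $N>k\ge2$ and let Assumption~\ref{ass:constant} hold. For every $v\in\Nodes\cup\{\obs,\com\}$, as $x\to\infty$,
\[
\log\P(X_\infty^{(v)}\ge x)=-\kdet x\log x+O(x).
\]
\end{theo}

\begin{proof}
Combine Propositions~\ref{prop:constupper} and~\ref{prop:collisions} with \eqref{eq:pi1} and \eqref{eq:fill}.
\end{proof}

\begin{rem}
The condition $N>k$ is needed. If all blocks so far are clearing, the proof of Lemma~\ref{lem:causal} shows that a pool holds at most one block per issuer. By causality it holds the genesis only when it holds nothing else. For $N\le k$ the next block is then clearing too, so no pool ever exceeds size $N$.
\end{rem}

\section{Extreme values}

The upper bounds hold at every step, and the constructions can be started whenever the observer has one tip. Together these facts determine the growth of the running maximum.

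\begin{cor}[Growth of the maximum]\label{cor:max}
Under the assumptions of Theorem~\ref{theo:jitter}, let $\kappa:=\kobs$ for $v\in\{\obs,\com\}$ and $\kappa:=\kloc$ for $v\in\Nodes$. Under the assumptions of Theorem~\ref{theo:constant}, let $\kappa:=\kdet$ for all $v$. Then, almost surely,
\[
\lim_{n\to\infty}\frac{\log\log n}{\log n}\,\max_{m\le n}X_m^{(v)}=\frac1\kappa .
\]
\end{cor}

\begin{proof}
Let $u_n:=\log n/(\kappa\log\log n)$ and $0<\varepsilon<1$. By Propositions~\ref{prop:second}, \ref{prop:local} and~\ref{prop:constupper}, we have $\P(X_n^{(v)}\ge(1+\varepsilon)u_n)\le n^{-1-\varepsilon/2}$ for large $n$. Since $u_n$ eventually increases to infinity, the Borel--Cantelli lemma gives the upper bound.

For the lower bound, fix a large $n$ and let $x:=\lfloor(1-\varepsilon)u_n\rfloor$. Set $\tau_1:=0$, and let $\tau_{l+1}$ be the first index at or after $\tau_l+m(x)$ at which the observer has one tip. Trial $l$ \emph{succeeds} if $X^{(v)}_{\tau_l+m(x)}\ge x$. By Propositions~\ref{prop:chain}, \ref{prop:hiddenchain} and~\ref{prop:collisions}, each trial succeeds with conditional probability at least $n^{-1+\varepsilon/2}$. So the first $\lceil n/\log^2n\rceil$ trials all fail with probability at most $\exp(-n^{\varepsilon/2}/\log^2n)$, which is summable in $n$.

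Almost surely, the indices at which the observer has one tip have density $\pi_1>0$. Each trial uses up at most $m(x)\le\log n$ of them. Hence, for all large $n$, these trials are completed by step $n$ and one of them succeeds.
\end{proof}

\section{Discussion and extensions}

For the observer pool, the exponential tail bound of~\cite{MARR} improves to the order $x^{-\kobs x}$ under the same assumptions. Theorem~\ref{theo:jitter} shows that no larger constant is valid for all bounded delay laws. We end with two consequences and some open questions.

\textbf{Local and global backlogs:}
Under jittered delays with $\Delta>2\Delta_0$, the record size of a local pool exceeds that of the observer pool by the asymptotic factor $\kobs/\kloc>1$. For $N=4$ and $k=8$ this factor is $55/27$, so the global count underestimates the largest local pool by about a factor of two. For fixed $k$, all three constants tend to $1$ as $N\to\infty$.

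\textbf{Effect of jitter:}
In the illustrative simulations of~\cite{MARR}, which use a gossip network, random delays gave smaller typical pools than constant delays with the same mean. For the delay laws treated here, the far tail is ordered the opposite way. Jitter lets blocks overtake one another, and this makes very large pools more likely.

\textbf{Open questions:}
We have not identified the terms of order $x$, where the issuance rates enter. The second-order term of the local pools remains open when $\Delta\le2\Delta_0$ and $N>k+1$. For other delay laws, such as laws with several atoms or laws induced by gossip, Theorem~\ref{theo:universal} applies, but we have not determined the exact constants.

\end{document}
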